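# The Optimality Gap of Earliest-Finish-Time Generation for Heterogeneous DAG Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many schedulers for heterogeneous directed acyclic graphs (DAGs), from HEFT to recent neural methods, output only a priority list. A greedy generation map then places each task on the pool where it finishes earliest. We determine how much makespan this map loses in the worst case when the list is the best possible one, in the offline model without communication delays. For $n$ tasks on pools that run one task at a time, the ratio to the optimum is $\log_2 n$ up to an additive $O(\log\log n)$. The lower bound holds for every rule that never passes over a faster unused pool, even with arbitrary waiting. For the earliest-finish-time rule, a loss of $\Omega(\log n)$ already occurs with only two speeds. For cumulative pools with a fixed number $r$ of resources and polynomially bounded capacity ratios, the ratio is $\log^r n$ up to powers of $\log\log n$. The upper bounds convert any given schedule into a priority list. Together, the results measure what a scheduler can gain in the worst case by learning pool assignments in addition to priorities.

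## I. Introduction

A scheduler for a heterogeneous DAG decides in which order tasks are considered and which pool runs each of them. A common design treats these decisions very differently. The order comes from a carefully designed or learned score. The pool comes from the earliest-finish-time (EFT) rule. HEFT [2] is the standard example, and much subsequent work changes its scores while keeping its rule [3]. Neural priority models [4] can be deployed in the same way.

Zhou et al. [1] observe that a generation map may exclude every optimal schedule, however good the scores are. They call the resulting loss a generation-induced optimality gap. Their analysis concerns one cause of this gap, the refusal of list scheduling to wait. Their scheduler removes it with a skip action, and it also learns a score for every task–pool pair.

The second design choice raises a question of its own. How much is lost by leaving pool selection to a greedy rule? A bad example for one ranking does not answer this, since training might find another ranking. An answer must account for all priority lists at once.

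We answer this question for the model of [1], which is offline and has no communication delays. We make three contributions.

**(1) The leading constant for unit pools.** Suppose each pool runs one task at a time. Any schedule can be converted in polynomial time into a list on which EFT loses a factor of at most $\log_2 n+1$ (Theorem 4). Some instances force a factor of $\log_2 n-O(\log\log n)$ on every list (Theorem 1). This lower bound covers a broad class of greedy pool rules, with arbitrary waiting. Thus skip actions do not repair it, and EFT is asymptotically the best rule in the class.

**(2) A gap on a platform with two speeds.** With one fast unit pool, many identical slow ones and no incompatibilities, EFT can still lose $\Omega(\log n)$ on every list (Theorem 2). Constant-factor approximation algorithms exist for this platform [5]. No choice of ranks turns HEFT into one.

**(3) One logarithm per resource.** Consider cumulative pools with a fixed number $r$ of resources, whose capacities differ by factors of at most $\Lambda$. The best list loses $O(\log n\,(\log 2\Lambda)^{r-1}\log\log n)$ (Theorem 5). Instances with $\Lambda\le n^2$ force a loss of $\Omega((\log n/\log\log n)^r)$ (Theorem 3). The exponent $r$ is therefore exact when $\Lambda$ is polynomial in $n$. The factors of $\log\log n$ are not matched.

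### A. Related Work

When pool assignments are fixed, the serial schedule generation scheme reaches an optimum for some list [6]; see also [1]. Hurink and Knust [7] study whether efficient list schedulers retain this property under setup times. Bampis et al. [8] show that, on identical machines, recovering an optimum from a slightly perturbed optimal greedy list is NP-hard.

For heterogeneous machines, Ibarra and Kim [9] analyze several specific greedy heuristics. Bleuse et al. [10] and Amaris et al. [11] give lower bounds for HEFT that can be linear in the number of processors. These results concern prescribed orders. Caragiannis and Rathi [12] study the best order of greedy agents in welfare problems such as matching. We are not aware of earlier bounds of the present kind for DAG makespan.

Our proofs use several known ideas:

- The recursive splitting in Proposition 1 follows work on precedence-constrained packing and scheduling [13], [14].
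- Proposition 2 is the top trading cycles argument [15], which relates efficient matchings to greedy orders [16].
- Long tasks at many scales, separated by short blocking tasks, appear in [13] and in job shop lower bounds [17], [18].

In those lower bounds, every schedule suffers from the blocking tasks. In ours, a short schedule exists and the greedy rule is prevented from finding it. The other main new ingredient is a replacement for top trading cycles when tasks have different sizes (Proposition 4).

### B. Organization

Section II defines the model and the generation map. Section III proves the lower bounds, and Section IV constructs the priority lists. Section V gives consequences for priority design and learning.

## II. Preliminaries

### A. Heterogeneous Scheduling Problem

An instance $\mathcal P$ consists of a DAG $(V,E)$ with $n$ tasks and a set of pools. Task $v$ has a base time $t(v)>0$ and a demand $\rho(v)\in\mathbb R_{\ge0}^r$. Pool $c$ has a capacity $\lambda(c)\in\mathbb R_{>0}^r$. It is *eligible* for $v$ if $\rho(v)\le\lambda(c)$ and the compatibility coefficient $K_{acc}(v,c)$ is positive. The processing time is then
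$$p(v,c)=t(v)/K_{acc}(v,c).$$
Every task has an eligible pool. Since the coefficients are arbitrary, we may specify processing times directly.

A feasible schedule runs each task without interruption on an eligible pool, during a half-open interval. A task starts only after its predecessors finish. The total demand on a pool never exceeds its capacity. We write $f(x)$ for the makespan of a schedule $x$ and $\mathrm{OPT}$ for its minimum.

The pools are *unit pools* if $r=1$ and all demands and capacities equal $1$. This is the classical unrelated-machines model. In general, the *capacity ratio* is
$$\Lambda=\max_{l,c,c'}\ \lambda_l(c)/\lambda_l(c').$$

### B. From Priority Lists to Feasible Schedules

A *priority list* is a topological order of the tasks. The map $S_{\rm EFT}$ places tasks in list order. For the current task, it finds the earliest feasible start on every eligible pool, allowing insertion between tasks placed earlier. It then chooses a placement with the smallest finish time. Ties are resolved by any fixed, efficiently computable deterministic rule. On unit pools, this is the placement phase of HEFT without communication delays.

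We measure the gap by
$$\Gamma(\mathcal P)=\min_{\pi}\frac{f(S_{\rm EFT}(\pi))}{\mathrm{OPT}},$$
where $\pi$ ranges over all priority lists. The additive gap of [1] equals $(\Gamma(\mathcal P)-1)\,\mathrm{OPT}$. A lower bound on $\Gamma$ applies to every scoring network, with any number of passes or samples.

Our first lower bound applies to more rules than EFT.

**Definition 1 (Selfish procedure).** Consider a procedure that places tasks on unit pools in some topological order, at arbitrary feasible times. It is *selfish* if it never starts a task at time $y$ on one pool while a strictly faster eligible pool has no placed task finishing after $y$.

EFT is selfish, with or without insertion. So is list scheduling that selects the fastest idle pool, with any skip actions.

## III. Barrier Instances and Optimality Gaps

### A. Barrier Instances

All three constructions contain small subgraphs called *barriers*, numbered $0,\dots,N$. Every task of one barrier precedes every task of the next. The remaining tasks are *work tasks*. Each has an integer *range* $[a,a']$ with $a<a'$. It follows all of barrier $a$ and precedes all of barrier $a'$.

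Each construction also has a reference assignment with three properties:

1. Every barrier can run in time $\beta$ on pools that receive no work tasks.
2. A work task whose range has length $\ell$ takes at most $H\ell$.
3. Work tasks whose ranges share a unit interval fit on their pools simultaneously.

Start barrier $b$ at time $(H+\beta)b$, and start each work task as soon as it is ready. This gives
$$\mathrm{OPT}\le (H+\beta)N+\beta. \tag{1}$$

In any schedule, let $\theta_b$ be the time when the last outside predecessor of barrier $b$ finishes, with $\theta_0=0$. We call $[\theta_b,\theta_{b+1})$ *segment* $b$. For $b<N$, barrier $b$ runs inside segment $b$. A work task with range $[a,a']$ runs inside segments $a,\dots,a'-1$.

The barriers contain two kinds of tasks. *Gates* need the fast pools that attract work tasks. *Fillers* occupy the slow pools, so that work tasks cannot be inserted there afterwards.

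### B. Selfish Generation on Unit Pools

**Theorem 1.** For every sufficiently large $n$, there is an instance with at most $n$ tasks and $O(\log^3 n)$ unit pools on which every selfish procedure has makespan at least
$$\bigl(\log_2 n-3\log_2\log_2 n-O(1)\bigr)\,\mathrm{OPT}.$$

*Proof.* *a) Instance.* Fix $k\ge4$ and $N=2^k$. Create one work task for each range $[a2^g,a'2^g]\subseteq[0,N]$ with integers $0\le g\le k$ and $1\le a'-a\le2k$. There are at most $4kN$ ranges.

Every integer interval in $[0,N]$ of length $\ell\ge1$ contains a range of length at least $(1-2/k)\ell$. For $\ell\le2k$, the interval itself is a range. Otherwise, choose $g$ with $k\le\ell/2^g\le2k$ and round both endpoints inward to multiples of $2^g$.

Each unit interval lies in at most $w=4k^2(k+1)$ ranges. Hence the ranges can be distributed among $w$ *lanes* so that ranges in one lane have disjoint interiors. The work tasks of a lane are totally ordered by precedence.

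Lane $i$ has three pools $c_i,g_i,g_i'$. A work task of this lane with range length $\ell$ takes $\ell$ on $c_i$ and $(1-1/k)\ell$ on either $g_i$ or $g_i'$. There is also a spare pool $c_0$.

Let $\eta=1/(6w(N+1))$. Each barrier is a chain that contains, for every lane $i$ in turn, a filler, a gate for $g_i$, another filler and a gate for $g_i'$. A gate takes $\eta$ on its pool. A filler of lane $i$ takes $\eta$ on $c_i$ and $2\eta$ on $c_0$. No other assignments are eligible.

Putting work tasks on the pools $c_i$ and fillers on $c_0$ gives $\mathrm{OPT}\le N+1$ by (1).

*b) No work task spans a barrier.* We prove two statements by induction over the placements:

- Every filler of lane $i$ is placed on $c_i$.
- Every work task placed on $c_i$ finishes by the start of a previously placed filler of lane $i$.

Suppose a filler of lane $i$ is started at time $y$. All fillers placed so far are its predecessors. By induction, every task on $c_i$ finishes by $y$. Selfishness therefore puts the new filler on $c_i$.

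Suppose a work task $v$ is started on $c_i$ at time $y$. Both $g_i$ and $g_i'$ must contain a task finishing after $y$. These tasks are gates, because all placed work tasks of the lane precede $v$. Between the two gates, the barrier chain contains a filler of lane $i$. That filler is already on $c_i$ and starts after $y$, so $v$ finishes by its start. This completes the induction.

Every barrier thus uses all three pools of every lane. No barrier can run entirely within the execution interval of a work task.

*c) Counting.* Let $\Phi(a,a')$ be the total time during which some work task with range contained in $[a,a']$ is running. Put $\ell=a'-a$. We claim that
$$\Phi(a,a')\ge(1-3/k)\bigl[(\ell+1)\log_2(\ell+1)-\ell\bigr]. \tag{2}$$
This is clear for $\ell=0$. For $\ell\ge1$, part a) gives a task $v$ with range in $[a,a']$ whose duration is at least $(1-3/k)\ell$.

Let $b$ be the last barrier that starts before $v$ starts. Then $a\le b<a'$. By part b), barrier $b+1$ finishes after $v$. Tasks with ranges in $[a,b]$ therefore finish before $v$ starts, and tasks with ranges in $[b+1,a']$ start after it finishes. Hence
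$$\Phi(a,a')\ge\Phi(a,b)+(1-3/k)\ell+\Phi(b+1,a').$$
The two smaller lengths satisfy $(\ell_1+1)+(\ell_2+1)=\ell+1$. Induction and convexity of $u\log_2u$ give (2).

Taking $\ell=N$, the ratio to $\mathrm{OPT}$ is at least $(1-3/k)(k-1)\ge k-4$. The instance has $O(k^32^k)$ tasks and $3w+1$ pools. Choose the largest $k$ for which it has at most $n$ tasks. ∎

### C. Two Speeds

The preceding instance uses task-specific compatibilities. For EFT, they are unnecessary.

**Theorem 2.** For every sufficiently large $n$, there is an instance with at most $n$ tasks and $\Gamma(\mathcal P)=\Omega(\log n)$ of the following form. All pools are unit pools eligible for all tasks. One pool processes every task $v$ in time $t(v)/s$, and all others take $t(v)$.

*Proof.* Fix $k\ge2$, and put $N=2^k$, $s=kN$, $Q=s^2$ and $M=(k+1)Q$. There are $M$ slow pools.

Each barrier consists of $s+M$ independent fillers of base time $\eta=s/(s+M)$, followed by one gate of base time $s$. For each $0\le j\le k$ and each range $[a2^j,(a+1)2^j]\subseteq[0,N]$, create a *job* of $Q$ independent work tasks with base time $2^j$.

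A barrier takes time $2$ on the fast pool. Giving $Q$ slow pools to each level $j$ yields $\mathrm{OPT}\le3N+2\le4N$.

Consider any list. If its makespan is at least $s$, the ratio is at least $k/4$. Otherwise, every gate runs on the fast pool. Moreover, every job has a task on a slow pool, since the whole job would take at least $Q/s=s$ on the fast pool.

Let $v$ be such a task of level $j$, running on a slow pool $c$ during an interval $J$. We show that $J$ cannot contain two gates. Suppose it contains gates $b-1$ and $b$.

If gate $b$ was placed after $v$, its interval on the fast pool was free when $v$ was placed. That interval has length $1$, and $v$ needs only $2^j/s<1$ there. Thus $v$ could have finished earlier, a contradiction.

Hence gate $b$ and all fillers of barrier $b$ were placed before $v$. The interval $[\theta_b,\theta_b+\eta)$ lies in $J$, so it was free on $c$ whenever one of those fillers was placed. Every one of them therefore finishes by $\theta_b+\eta$. But the fast pool can hold only $s$ of them in this interval, and the other slow pools can hold one each. This accounts for at most $s+M-1$ fillers, again a contradiction.

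Every segment contains a gate, so $J$ meets at most three segments. The range of the job thus contains a segment of length at least $2^j/3$. Consequently, at least $N/2^j$ segments have length at least $2^j/3$. The makespan is at least
$$\sum_{j=1}^k\frac N{2^j}\cdot\frac{2^j-2^{j-1}}3=\frac{kN}6.$$
In both cases the ratio is at least $k/24$. The number of tasks is $O(k^38^k)$. ∎

### D. Several Resources

With several resources, pools can have incomparable capacity vectors. Tasks suited to one pool then waste the capacity of another, even if they run faster there. This effect multiplies the loss caused by barriers.

**Theorem 3.** Fix $r\ge1$. For every sufficiently large $n$, there is an instance with at most $n$ tasks, $r$ resources and $\Lambda\le n^2$ such that
$$\Gamma(\mathcal P)=\Omega\bigl((\log n/\log\log n)^r\bigr).$$
The implied constant depends only on $r$.

*Proof.* *a) Instance.* Fix $k\ge2$. Let $\mathcal I$ consist of the integer vectors $i$ with $0\le i_l<k$ for $l<r$ and $\sum_l i_l=rk$. Put
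$$R=|\mathcal I|=k^{r-1},\qquad B=8rkR,\qquad Q=RB^{rk},\qquad N=B^k.$$
Let $\rho^i=(B^{i_1},\dots,B^{i_r})$. For distinct $i,i'$, some coordinate satisfies $\rho^i_l\ge B\rho^{i'}_l$.

For each level $0\le j<k$ and each $i\in\mathcal I$, create three pools:

- a main pool $c_{j,i}$ of capacity $Q\rho^i$;
- a spare pool of the same capacity;
- a guard pool $g_{j,i}$ of capacity $\rho^i$.

Write $p=B^j$ when discussing level $j$. For each range $[ap,(a+1)p]\subseteq[0,N]$, create a job with $Q$ work tasks of every class $i$. A class-$i$ task has demand $\rho^i$. It takes $8p$ on its *home* $c_{j,i}$. It takes $p$ on $g_{j,i}$ and on each $c_{j,i'}$ with $i'\ne i$.

For every $(j,i)$, each barrier contains $Q$ fillers and one gate, all with demand $\rho^i$. A filler takes $0.4$ on $c_{j,i}$ and $0.6$ on the corresponding spare pool. The gate takes $0.4$ on $g_{j,i}$. All fillers of a barrier precede all its gates. No other assignments are eligible.

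Putting work tasks at home and fillers on spare pools gives $\mathrm{OPT}\le9N+1\le10N$. Now fix any list.

*b) Fillers block later insertions.* Each filler of barrier $b$ finishes by $\theta_b+0.6$, because its spare pool has room. Once all these fillers are placed, no work task can be placed at home so as to cover $[\theta_b,\theta_b+0.4)$.

Indeed, if a filler for $(j,i)$ chose the spare pool, then $c_{j,i}$ could not accommodate demand $\rho^i$ throughout this interval. Otherwise, all $Q$ fillers run on $c_{j,i}$ at time $\theta_b+0.2$ and fill it.

*c) A task at home needs a long segment.* A level-$j$ *slot* is an interval $[ep,(e+1)p)$ with integer $e$. A task *overruns* a slot if it runs throughout the slot and finishes strictly later. We show that every work task at home overruns a slot contained in one segment.

Let $v$ run at home during $[y,y+8p)$, and let $g$ be its guard pool. Consider the moment when $v$ is placed. Work tasks already on $g$ belong to the job of $v$ or to earlier jobs, so they were ready by $y$. If a placed gate of barrier $b$ starts before $y+8p$, part b) implies $\theta_b<y$. That gate was ready by $y+0.6$.

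Pool $g$ runs one task at a time, and EFT uses the earliest feasible start. Thus every task on $g$ that starts in $(y+p,y+8p)$ starts when another one finishes. Within $[y+p,y+8p)$, the pool is busy on an initial interval and idle afterwards. Since $v$ did not choose $g$, the busy interval contains
$$J=[y+p,\,y+7p).$$

Any gate on $g$ that meets $J$ in the final schedule was therefore placed before $v$. Its index satisfies $\theta_b<y<\theta_{b+1}$, so there is at most one such gate. Every segment contains a gate on $g$, and hence $J$ meets at most three segments. Some part of $J$ of length $2p$ lies in one segment and contains the required slot.

*d) At most $2Q$ level-$j$ tasks at home overrun a given slot.* Let $v$, of class $i$, be the first such task to be placed. It did not choose this slot on any other main pool $c_{j,i'}$. So at some moment of the slot, some resource of $c_{j,i'}$ had fewer than $B^{rk}$ free units.

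Every task needs at least one unit of every resource. Fewer than $B^{rk}$ tasks of class $i'$ can therefore overrun the slot at home. Class $i$ contributes at most $Q$. The total is at most $Q+RB^{rk}=2Q$.

*e) Counting.* Suppose the segments in the range of a level-$j$ job have total length $\ell$. A task on a main pool other than its home uses at least a $B/Q$ fraction of some resource. At most $rQ/B$ such tasks run there at once. Including the guard pools, at most $2rRQ\ell/(Bp)$ tasks of the job run away from home.

Call the job *slow* if $\ell\ge2kRp$. If at least half the jobs of some level are slow, the makespan is at least $kRN$. Assume this does not happen.

A job that is not slow has at least $RQ/2$ tasks at home. By parts c) and d), its range contains at least $R/4$ slots that each lie in one segment. Let $\gamma_b$ be the length of segment $b$. Summing over at least $N/(2B^j)$ jobs gives
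$$\sum_{b:\ \gamma_b\ge B^j}\min\{\gamma_b,RB^j\}\ge RN/8. \tag{3}$$

Sum (3) over the $k$ levels. For a fixed segment, the highest contributing level adds at most $\gamma_b$. Since $B\ge2R$, all lower levels together add at most $\gamma_b$. Hence $\sum_b\gamma_b\ge kRN/16$.

In either case, $\Gamma(\mathcal P)\ge k^r/160$. The number of tasks is at least $Q$ and at most $B^{O(rk)}$, while $\Lambda\le Q^2$. We can thus take $k=\Omega(\log n/\log\log n)$. ∎

## IV. Constructing Priority Lists

### A. Overview: From Schedules to Batches

We convert a reference schedule into a list in two stages. The first divides the schedule into sets of tasks that can run simultaneously. The second orders each set so that greedy choices cause little interference.

A *batch of length $P$* is a set of pairwise incomparable tasks with eligible *homes* $h(v)$. We require that $p(v,h(v))\le P$ and that all tasks fit on their homes simultaneously.

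**Proposition 1 (Batch decomposition).** Given a feasible schedule $x$, one can partition the tasks in polynomial time into an ordered sequence of batches. Every edge goes to a later batch, and the batch lengths sum to at most $(\lfloor\log_2n\rfloor+1)f(x)$.

*Proof.* For a nonempty task set $U$, let $y$ be its $\lceil|U|/2\rceil$-th smallest start time in $x$. The tasks running at $y$ form a batch, with their pools in $x$ as homes. Put the tasks finishing by $y$ before this batch and those starting after $y$ behind it. Recurse on these two sets, each of size at most $|U|/2$.

This order respects precedence, and there are at most $\lfloor\log_2n\rfloor+1$ recursion levels. At any one level, tasks from different batches have disjoint execution intervals in $x$. Their longest tasks therefore have total duration at most $f(x)$. ∎

A partial schedule has *horizon $\tau$* if all its tasks finish by $\tau$. In the following propositions, the predecessors of the tasks under consideration have already been placed. We say that these tasks *can be listed in time $D$* if, from any such partial schedule with horizon $\tau$, some order makes EFT finish all of them by $\tau+D$. Listing times add when sets are handled consecutively.

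### B. Unit Pools

**Proposition 2 (Distinct homes).** A batch of length $P$ whose homes are distinct can be listed in time $P$. This also holds for cumulative pools.

*Proof.* We reserve a distinct pool for each unplaced task. We maintain that, in the current partial schedule, the task could finish there by $\tau+P$. Initially the homes have this property.

For each unplaced task $v$, let $e(v)$ be the pool that EFT would choose if $v$ came next. Its finish time there is at most $\tau+P$. If $e(v)$ is not reserved for another task, place $v$. All remaining reservations stay valid.

If there is no such task, let each task point to the task that has reserved its choice. These pointers contain a cycle. Reserve $e(v)$ for each task $v$ on the cycle. The reservations remain distinct and valid, and any task on the cycle can now be placed. ∎

**Theorem 4.** On unit pools, any feasible schedule $x$ can be converted in polynomial time into a priority list $\pi$ with
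$$f(S_{\rm EFT}(\pi))\le(\lfloor\log_2n\rfloor+1)\,f(x).$$

*Proof.* Every batch on unit pools has distinct homes. Apply Proposition 2 to the batches of Proposition 1. ∎

### C. Cumulative Pools: Shapes and Sizes

Exchanging reservations no longer works when a large task displaces many small ones. We first reduce vector demands to scalar sizes. Throughout, assume $n\ge16$.

Let $\lambda_l^{\min}=\min_c\lambda_l(c)$ and $e_l(c)=\lfloor\log_2(\lambda_l(c)/\lambda_l^{\min})\rfloor$. The *shape* of $c$ is the vector $d=(e_l(c)-e_1(c))_l$. There are at most $(2\log_2\Lambda+1)^{r-1}$ shapes.

We handle the tasks whose homes have one shape at a time. For that shape, define
$$\mu_l=2^{d_l}\lambda_l^{\min},\qquad \kappa(c)=2^{e_1(c)},\qquad z(v)=\max_l\frac{\rho_l(v)}{\mu_l}.$$
We call $z(v)$ the *size* of $v$. Each pool of this shape satisfies $\kappa(c)\mu\le\lambda(c)\le2\kappa(c)\mu$. Therefore:

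- **(S1)** Tasks of total size at most $\kappa(c)$ fit together on $c$.
- **(S2)** A task that fits on $c$ has size at most $2\kappa(c)$. Tasks that fit there together have total size at most $2r\kappa(c)$.

Tasks of size zero always fit at home and can be listed in time $P$, so we set them apart. Put $\varepsilon=1/(4096\ln n)$. A remaining task with home $c$ is

- *large* if $z(v)>\kappa(c)/4$;
- *medium* if $\varepsilon\kappa(c)<z(v)\le\kappa(c)/4$;
- *small* if $z(v)\le\varepsilon\kappa(c)$.

By (S2), each home has fewer than $8r$ large tasks. Proposition 2 lists all large tasks in time $8rP$.

**Proposition 3 (Medium tasks).** The medium tasks of one shape in a batch of length $P$ can be listed in time $O(r\log\log n)P$.

*Proof.* Round each size up to a power of two, written $2^a$. Group the tasks by $a$ modulo $D=\lceil\log_2(4/\varepsilon)\rceil$. Within a group, all tasks with the same home have the same exponent. Their rounded sizes sum to at most $4r\kappa(c)$ and each divides $\kappa(c)/2$. We can thus split each group into $8r$ parts, each with total rounded size at most $\kappa(c)/2$ at every home.

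We list one part in time $P$, taking exponents in decreasing order. Suppose home $c$ has exponent $a$. A task with a larger exponent has size greater than $2^{a+D-1}>2\kappa(c)$, so it cannot land on $c$.

Within one exponent, use the following rule. Whenever a task lands on a home that still has unplaced tasks, take the next task from that home. Otherwise, take any remaining task of the exponent.

When the $q$-th task with home $c$ is considered, at most $q$ tasks of this part have landed on $c$. Their total size is at most $\kappa(c)/2$. By (S1), the task could start at home at the initial horizon $\tau$. Hence it finishes by $\tau+P$. ∎

### D. Cumulative Pools: Small Tasks

For small tasks, we again let a home dispatch its own tasks in response to arrivals. The response is randomized and, in expectation, much smaller than the arriving size. This keeps chains of responses short.

A task that is small at home may be large on the pool it chooses. We then postpone the task and treat that pool as its new home. Such a placement may, however, begin far in the past and be too long to postpone. We allow those placements, since each pool can accept only a bounded number of them across a fixed time.

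Fix the horizon $\tau_0$ at the start of the construction. Algorithm 1 describes one *pass*. Every home has a queue of unhandled tasks. It is *open* if its queue is nonempty and it has not been suspended in this pass. All other pools are not open.

Each queued task has a random threshold. To *charge* an amount to a home, spend that amount on the remaining thresholds of its unmarked tasks, in queue order. A task becomes *marked* when its threshold is exhausted. Any excess charge is discarded.

**Algorithm 1: One pass over small tasks**

1. Order the homes by nondecreasing $\kappa$. Give each unhandled task $u$ an independent exponential threshold of mean $64z(u)$. No task is marked and no home is suspended.
2. While some home is open, perform the following step.
   - If an open home has a marked task, remove such a task $v$ from the first such home. Otherwise, remove any task $v$ from an open home.
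   - Compute the EFT placement of $v$, say on pool $c$ during $[y,y')$. Apply the first applicable case:
     - **(i)** If $c$ is not open or $y'\le\tau_0$, place $v$.
     - **(ii)** If $z(v)\le\kappa(c)/4$, place $v$ and charge $z(v)$ to $c$.
     - **(iii)** If $y<\tau_0$, place $v$ and suspend $c$.
     - **(iv)** Otherwise, postpone $v$ with new home $c$, and charge $z(v)$ to $c$.

Tasks left in suspended queues enter the next pass. Postponed tasks are placed after all passes.

**Proposition 4 (Small tasks).** The small tasks of one shape in a batch of length $P$ can be listed in time $O(r^3)P$.

*Proof.* By (S2), we can split the tasks into $O(r)$ groups, each with total size at most $\kappa(c)/1024$ at every home $c$. It suffices to list one group in time $O(r^2)P$.

Consider one pass, starting at horizon $\tau\ge\tau_0$. Fix a home $c$ and write $\kappa=\kappa(c)$. Call a home *low* if it is $c$ or precedes $c$ in the order. Tasks with low homes have size at most $\varepsilon\kappa$.

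*a) Two probability bounds.* Put $\xi=1/(128\varepsilon\kappa)$. A threshold $Z$ of a task $u$ with home $c$ satisfies
$$\mathbb E e^{\xi Z}=(1-64\xi z(u))^{-1}\le e^{128\xi z(u)}.$$
By Markov's inequality, except with probability $e^{-\xi\kappa/8}=n^{-4}$,
$$\text{the thresholds at }c\text{ sum to at most }\kappa/4. \tag{4}$$

Next, fix a step. Let $X$ be the charge spent at low homes from that step onward, and let $S$ be the total size of the tasks marked by this charge. Regard the charge as being spent continuously. By memorylessness, spending charge on a task $u$ marks it at rate $1/(64z(u))$, conditionally on the history.

For $\zeta=1/(\varepsilon\kappa)$, we have
$$\frac{e^{\zeta z(u)}-1}{64z(u)}\le\frac\zeta{32}.$$
Thus $\exp(\zeta(S-X/32))$ is a nonnegative supermartingale with initial value $1$. By the maximal inequality, except with probability $e^{-\zeta\kappa/8}=n^{-512}$,
$$S\le X/32+\kappa/8\quad\text{for the rest of the pass.} \tag{5}$$

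There are at most $n$ homes and $n$ steps. With probability greater than $1/2$, (4) and (5) hold for all of them. Fix such an outcome.

*b) Chains of responses are short.* A *run* for $c$ is a maximal sequence of consecutive steps that each begin with a marked task at an open low home. Every task handled during the run has a low home. It was marked during the run or in the step just before it.

Apply (5) from that preceding step to the end of the run. The preceding step charges at most $2\kappa$ to a low home, by (S2). The steps of the run charge at most $S$ in total. Hence $X\le2\kappa+S$, and
$$S\le6\kappa/31<\kappa/4. \tag{6}$$
In particular, the tasks handled during a run have total size less than $\kappa/4$.

*c) Every handled task has room at home.* Suppose a task $v$ with home $c$ is about to be handled. The home has been open throughout the pass so far. Every placement on it in this pass that ends after $\tau_0$ therefore came from case (ii).

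If an earlier charge left $c$ without unmarked tasks, call the first such step *critical*. We bound the placed size in three parts:

- Charges before the critical step were fully spent on thresholds. They total at most $\kappa/4$ by (4). If there is no critical step, this covers all charges.
- The critical step places size at most $\kappa/4$.
- All later steps up to the present belong to one run, because $c$ still has a marked task. They place size less than $\kappa/4$ by (6).

The total is at most $3\kappa/4$. By (S1), $v$ could start at home at time $\tau$. Its computed EFT placement thus ends by $\tau+P$. The pass increases the horizon by at most $P$.

*d) Postponed tasks have distinct new homes.* A charge from case (iv) exceeds $\kappa/4$, so by (4) it leaves no unmarked task at $c$. As long as $c$ remains open afterwards, only tasks with low homes are handled. These are too small to reach case (iv) at $c$. Hence a pass postpones at most one task to each pool.

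*e) There are few passes.* Each suspension of $c$ places a task of size greater than $\kappa(c)/4$ that runs on $c$ at time $\tau_0$. By (S2), this happens fewer than $8r$ times. A home takes part in another pass only if it was suspended in the previous one. There are therefore at most $8r$ passes, ending at horizon $\tau_0+8rP$.

The computed placement of a postponed task starts no earlier than $\tau_0$. By part c), its duration on its new home is at most $8rP$. By part d), the tasks postponed in any one pass form a batch with distinct homes. Proposition 2 lists all these batches in time $64r^2P$. This proves the required bound for one group. ∎

**Theorem 5.** Consider an instance with $n\ge16$ tasks, $r$ resources and capacity ratio $\Lambda$. For every feasible schedule $x$, there is a priority list $\pi$ with
$$f(S_{\rm EFT}(\pi))\le C\,(r^3+r\log\log n)\,(2\log_2\Lambda+1)^{r-1}\log n\cdot f(x),$$
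where $C$ is an absolute constant.

*Proof.* Decompose $x$ by Proposition 1. In each batch, handle the shapes consecutively. For one shape, list the zero-size, large, medium and small tasks in turn. By Propositions 2–4, this takes $O(r^3+r\log\log n)$ times the batch length. Sum over shapes and batches. ∎

## V. Consequences for Priority Design and Learning

### A. The Value of Learning Pool Assignments

With suitable task–pool scores, the skip-extended map reaches an optimal schedule [1, Theorem 1]. Thus $\Gamma$ compares the best schedule reachable from priorities under EFT with the best one reachable from task–pool scores. Its worst-case values are as follows.

| Environment | Lower bound | Upper bound |
|---|---|---|
| Unit pools | $\log_2n-O(\log\log n)$ | $\log_2n+1$ |
| Unit pools with two speeds | $\Omega(\log n)$ | $\log_2n+1$ |
| One resource, arbitrary capacities | $\Omega(\log n)$ | $O(\log n\log\log n)$ |
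| Fixed $r$ resources, $\Lambda\le n^{d}$ for fixed $d\ge2$ | $\Omega((\log n/\log\log n)^r)$ | $O(\log^rn\,\log\log n)$ |

These bounds concern reachable schedules. They do not assert that training will find the best list.

### B. Efficiently Computable Ranks

Theorem 4 turns any polynomial-time $\alpha$-approximation for unit pools into a polynomial-time ranking rule for HEFT with ratio $\alpha(\log_2n+1)$.

For example, suppose each of $m$ unit pools has a task-independent speed. Chudak and Shmoys [5] give an $O(q)$-approximation when there are $q$ distinct speeds. Li [19] gives an $O(\log m/\log\log m)$-approximation for arbitrary speeds. The resulting ranking rules have ratios $O(q\log n)$ and $O(\log n\log m/\log\log m)$. For two speeds, Theorem 2 shows that the first ratio is optimal up to a constant, even among ranking rules with unlimited running time.

### C. Training Labels

A natural supervised label is the start-time order of a good schedule. Under EFT, this label can lose a factor linear in $n$.

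Take unit pools $0,\dots,q$ and a chain $u_1,\dots,u_q$ of tasks that take $\eta$ and can use only pool $0$. Give $u_i$ a successor $v_i$ that takes $1$ on pool $i$ and $1-\eta$ on pool $0$. Start $u_i$ at time $2(i-1)\eta$, and start $v_i$ on pool $i$ as soon as it is ready. The makespan is $1+(2q-1)\eta$, which approaches the optimum as $\eta\to0$.

The start-time order is $u_1,v_1,u_2,v_2,\dots$. On this list, EFT places every task on pool $0$ and has makespan $q=n/2$. Theorem 4 supplies a label whose loss is always at most logarithmic on unit pools.

## VI. Conclusion

We determined the worst-case cost of greedy pool selection when priorities are chosen optimally. It is asymptotic to $\log_2n$ on unit pools, and it remains logarithmic with two speeds. With a fixed number $r$ of resources and polynomial capacity ratios, it is $\log^rn$ up to powers of $\log\log n$.

For cumulative pools, we have not determined the exact powers of $\log\log n$, or the worst case for $r\ge2$ with superpolynomial capacity ratios. Communication delays would require a different rule. With such delays, EFT has an unbounded gap even on a two-task chain: the first task may prefer a pool from which its successor's only eligible pool is arbitrarily expensive to reach.
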